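# A Short Proof of Posterior Concentration for an Instance-Dependent Noise Transition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The errors of crowdsourced annotators depend on the annotator, the true class and the instance. Guo, Wang and Yi model this dependence with two sparse Bayesian neural networks and prove that the posterior concentrates around the true noise transition matrices in Hellinger distance. We give a short, self-contained proof of their theorem at the same rate, for a general link function and any 1-Lipschitz activation. Their conditions on the prior allow a single rectangular grid on the parameter space to serve the whole argument. The sparse cells of the grid bound the numerator of the posterior, and one of these cells bounds the denominator. No tests, general contraction theorem or special functions are needed. For the softmax link, the same argument gives a sharper rate.

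## 1 Introduction

Large labeled datasets are often assembled from the answers of many imperfect annotators. A classical description of an annotator is a *noise transition matrix*, which lists the probability of each reported label given the true one [1]. Since some instances are harder than others, this matrix should vary with the input. Guo, Wang and Yi [2] represent the variation by sparse deep neural networks (DNNs) with spike and slab priors. Their main result [2, Theorem 1] is a posterior concentration rate for independent, nonidentically distributed (i.n.i.d.) observations.

Their proof, the only one of this theorem that we know, follows the approach to sparse DNNs of Polson and Ročková [3] and Sun, Song and Liang [4]. It invokes the test-based theorem of Ghosal and van der Vaart [5] and then verifies three hypotheses. The verification tracks connections layer by layer, counts networks by their active inputs, and uses several perturbation radii. It also requires a Gaussian small-ball estimate obtained through the noncentral chi-squared and Skellam distributions and a Bessel inequality. Related sparse priors have since been studied in regression [6, 7]. Much shorter arguments exist for fractional posteriors [8, 9], but they do not cover the ordinary posterior. For the latter, tests can be avoided by upper brackets [10, 11], as Lee [12] did for shallow networks, or by Walker's square-root method [13, 14], which extends to i.n.i.d. data [15]. These methods still leave the model-specific verification, which is the bulk of the proof in [2].

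In this paper, we **reduce that verification to one lemma about one grid**. The starting point is that the assumed lower bound on the slab and the assumed concentration of the spike constrain each other. Together they force the logarithm of the total number of weights to be $O(\ell)$, where $\ell$ is the price of one connection in the rate. Choosing the position of a weight, choosing its grid value, and drawing that value from the prior then all cost $e^{O(\ell)}$. Inputs and layers need no separate accounting.

The remaining ingredients are classical, and we prove the forms we use. The affinity bound for an upper bracket comes from [10, 11], the sum of square roots from [13, 14], and the Jensen–Chebyshev bound on the denominator from [16, Lemma 8.1]. Our network perturbation bound is a variant of those in [4, 17], and our set of sparse parameters is a simplified form of the sieve in [2, 4].

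The paper makes three contributions: (1) We prove both conclusions of [2, Theorem 1] from elementary inequalities, with an explicit bound on the expected posterior mass (Section 3.2 and Appendix B). (2) We square the approximation error in the rate for the softmax link (Remark 2). (3) We state precisely the hypotheses on which the proof in [2] relies, and show that the theorem would be false if its derivative condition were only local (Appendices A.4 and B.3).

## 2 Problem Setup

**Objective and Data.** There are $K$ classes and $R$ annotators. The data $\overline{\mathcal D}_0=\{\mathbf x_i,\tilde{\mathbf y}_i\}_{i=1}^n$ are independent anchor points, so the class $k_i$ of each instance is known. Each $\mathbf x_i\in\mathbb R^p$ has density $f$. Given $\mathbf x_i$, the $R$ entries of $\tilde{\mathbf y}_i\in[K]^R$ are independent, and the $r$th has mass function $f_0^{(k_i,r)}(\cdot\mid\mathbf x_i)$. The aim is to estimate the functions $f_0^{(k,r)}$, which are the rows of the transition matrices.

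**Notation.** We write $[K]=\{1,\dots,K\}$. The symbols $\mathbb P_0^n$ and $\mathbb E$ refer to the true law of the data, and $\mathbb E_{\mathbf x}$ to the density $f$. The Hellinger distance between conditional mass functions is given by
$$d^2(g,h)=\mathbb E_{\mathbf x}\sum_y\Big(\sqrt{g(y\mid\mathbf x)}-\sqrt{h(y\mid\mathbf x)}\Big)^2 .$$
The letter $C$ denotes a positive constant that may change between occurrences and depends only on the fixed quantities in Appendix A. Dimensions such as $p$ may grow with $n$, although we usually suppress that index.

## 3 Main Results

### 3.1 The noise transition model

Let $G$ map $\mathbb R^K$ into the probability simplex. The truth and the model are $f_0^{(k,r)}(l\mid\mathbf x)=G_l(\omega_0^{(k,r)}(\mathbf x))$ and $f_\theta^{(k,r)}(l\mid\mathbf x)=G_l(\omega_\theta^{(k,r)}(\mathbf x))$, with logits
$$\omega_0^{(k,r)}(\mathbf x)=\mathbf A_0^{(r)}\psi_1(\mathbf x)+\mathbf B_0^{(k)}\psi_2(\mathbf x),\qquad
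\omega_\theta^{(k,r)}(\mathbf x)=\mathbf A^{(r)}\psi_1(\mathbf x;\theta^{(1)})+\mathbf B^{(k)}\psi_2(\mathbf x;\theta^{(2)}).$$
Here $\psi_j(\cdot\,;\theta^{(j)})$ is a DNN of depth $H_j$ and maximal width $\overline L_j$. The vector $\theta$ collects the *network coordinates* $\theta^{(1)},\theta^{(2)}$ and the *regression weights* $\mathbf A^{(r)},\mathbf B^{(k)}$. Put $f_\theta^{(k)}=\prod_r f_\theta^{(k,r)}$, define $f_0^{(k)}$ likewise, and let
$$d_n^2(\theta,\theta_0)=\frac1n\sum_{i=1}^n d^2\big(f_\theta^{(k_i)},f_0^{(k_i)}\big),$$
where $\theta_0$ labels the true distribution.

Each $\psi_j$ is within $L^2$ distance $\varpi_{nj}$ of a network $\theta^{(j)*}$ with $r_j$ nonzero coordinates and $s_j$ active inputs. The complexity term of [2] is
$$\zeta_n=\frac{(r_1+r_2)\,\ell+(s_1+s_2)\log p}{n},\qquad \ell=(H_1+H_2)\log n+\log\overline L_1+\log\overline L_2 .$$

### 3.2 Posterior concentration

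**Prior and posterior.** The prior $\Pi$ gives the network coordinates independent shrinkage densities, such as continuous spike and slab mixtures, and gives the regression weights Gaussian laws. The posterior is
$$\Pi(\mathcal F\mid\overline{\mathcal D}_0)=\frac{\int_{\mathcal F}\Lambda\,d\Pi}{\int\Lambda\,d\Pi},\qquad
\Lambda(\theta)=\prod_{i=1}^n\frac{f_\theta^{(k_i)}(\tilde{\mathbf y}_i\mid\mathbf x_i)}{f_0^{(k_i)}(\tilde{\mathbf y}_i\mid\mathbf x_i)} .$$

**Theorem 1** (Guo, Wang and Yi [2], in quantitative form). *Let $\epsilon_n^2=D(\varpi_{n1}+\varpi_{n2}+\zeta_n)$, where $D$ is a sufficiently large constant, and assume the conditions of Appendix A. Then $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, and eventually $0<\epsilon_n^2<1$ and $\log(1/\epsilon_n^2)<n\epsilon_n^2$. There is a constant $M_0$ such that, for all large $n$,*
$$\mathbb E\,\Pi\{d_n(\theta,\theta_0)>M_0\epsilon_n\mid\overline{\mathcal D}_0\}\le\frac{3}{n\epsilon_n^2}+3e^{-n\epsilon_n^2/2}.\tag{1}$$
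*In particular, whenever $M_n\to\infty$,*
$$\Pi\{d_n(\theta,\theta_0)>M_n\epsilon_n\mid\overline{\mathcal D}_0\}\to0\quad\text{in }\mathbb P_0^n\text{ probability}.\tag{2}$$
*If each class contains more than $\varsigma_1n$ anchor points for a constant $\varsigma_1>0$, then also, for all $k\in[K]$ and $r\in[R]$,*
$$\Pi\big\{d\big(f_\theta^{(k,r)},f_0^{(k,r)}\big)>M_n\epsilon_n\mid\overline{\mathcal D}_0\big\}\to0\quad\text{in }\mathbb P_0^n\text{ probability}.\tag{3}$$

The proof is in Appendices B.1 and B.2. In outline, almost all of the prior lies in $e^{Cn\epsilon_n^2}$ grid cells, and the logits are nearly constant on each of them. A cell far from the truth therefore behaves like a single wrong model and has exponentially small likelihood ratio. The cell containing the approximating networks keeps the denominator above $e^{-n\epsilon_n^2}$ with high probability.

*Remark* 1. The proof does not use the second inequality of Condition B.1.2. It does not use the term $(s_1+s_2)\log p$ in $\zeta_n$ either. Indeed, (7) below shows that the hypotheses already imply $\log p=O(\ell)$.

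*Remark* 2. For the softmax link, Theorem 1 holds with the smaller rate $\epsilon_n^2=D(\varpi_{n1}^2+\varpi_{n2}^2+\zeta_n)$, and Condition A.4.1 may be dropped. This is the dependence on the approximation error obtained in [4] for logistic regression. The justification is at the end of Appendix B.2.

## 4 Conclusion

Posterior concentration for this noise transition model follows from one perturbation bound and one partition of the parameter space. The partition supplies both the upper and the lower likelihood estimates. The Gaussian regression weights are handled as finitely many extra coordinates.

## Limitations and Extensions

As in [2], the numbers of classes, annotators and network outputs are fixed, and the result concerns the exact posterior. We do not treat the extension to approximate anchor points announced in a footnote of [2], or that paper's separate bounds for label correction.

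# Supplemental Materials

Appendix A lists the hypotheses, with the condition labels of [2]. Appendix B contains the proof, followed by an example on which the proof does not depend.

## A Regularity Conditions

### A.1 Network structure

For $j=1,2$, the network $\psi_j(\cdot\,;\theta^{(j)})$ is a composition of $H_j$ affine maps. A fixed activation $\sigma$ is applied coordinatewise after each map except the last. The network has $J_j$ weights and biases in total, and $M^{(j)}$ outputs. The approximating vector $\theta^{(j)*}$ has $r_j\ge1$ nonzero entries and satisfies
$$\|\psi_j(\cdot\,;\theta^{(j)*})-\psi_j\|_{L^2(\Omega)}\le\varpi_{nj}\to0,$$
where $\Omega$ is the support of $\mathbf x$. Let $\theta^*$ consist of these two vectors and the true regression weights. We compare parameters through their logits:
$$\rho(\theta,\theta')=\max_{k,r}\,\sup_{\mathbf x\in\Omega}\big\|\omega_\theta^{(k,r)}(\mathbf x)-\omega_{\theta'}^{(k,r)}(\mathbf x)\big\|_\infty .$$

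### A.2 Conditions on the model

- **A.1** $\Omega\subset[-1,1]^p$ and $f\le C$.
- **A.2** $\sigma$ is 1-Lipschitz.
- **A.3** $\zeta_n=O(n^{-\epsilon_1})$ for a constant $\epsilon_1\in(0,1)$, and $\|\theta^{(j)*}\|_\infty\le E_j\le n^C$.
- **A.4.1** The partial derivatives of $G$ are bounded. For a constant $\epsilon_2\in(0,1)$ and all $\theta$ in a neighborhood of the truth, $\big|G_l(\omega_\theta^{(k,r)})/G_l(\omega_0^{(k,r)})-1\big|\le\epsilon_2$ on $\Omega$ for all $k,l,r$.
- **A.4.2** The entries of $\mathbf A_0^{(r)}$ and $\mathbf B_0^{(k)}$ are bounded.

### A.3 Conditions on the prior

Under $\Pi$, all network coordinates and all rows of the regression matrices are independent.

- **B.1** The coordinates of $\theta^{(j)}$ have a common continuous density $\pi_j$, with minimum $\underline\pi_j$ on $[-E_j-1,E_j+1]$. We also write $\pi_j$ for the corresponding law. There are constants $c_0>1$, $S_0>2$, $\epsilon_3>0$ and positive sequences $I_j,\delta_j,\delta_j'$ with
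$$\log I_j=O(\log n),\qquad \delta_j<\frac1{nJ_j(c_0I_jn/H_j)^{H_j}},\qquad \delta_j'<\frac1{nJ_j(c_0E_jr_j/H_j)^{H_j}},$$
such that the following hold for large $n$.
  - **B.1.1** $\log(1/\underline\pi_j)=O(H_j\log n+\log\overline L_j)$.
  - **B.1.2** $J_j\pi_j(|u|>\delta_j)\le e^{-S_0(\ell+\log p)}$ and $J_j\pi_j(|u|>\delta_j')\le1$.
  - **B.1.3** $J_j\pi_j(|u|>I_j)\le e^{-(2+\epsilon_3)n\epsilon_n^2}$.
- **B.2** Each row of $\mathbf A^{(r)}$ and $\mathbf B^{(k)}$ is centered Gaussian, with covariance eigenvalues between two positive constants.

### A.4 Remarks

The wording of [2] leaves some points implicit. We settle them according to how its proof uses the conditions.

1. The dimensions $K$, $R$ and $M^{(j)}$ are constants (compare [2, Appendix A.4, item 3]). The eigenvalue bounds in [2], which are functions of $M^{(j)}$, therefore reduce to B.2.

2. The derivative bound in A.4.1 is global. Although [2] introduces it near $\theta_0$, the covering argument in [2, Appendix B.2.3] applies it throughout the sieve. Appendix B.3 shows that a purely local bound is insufficient.

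3. The ratio bound in A.4.1 is applied in [2, Appendix B.2.2] wherever the mean logit error is at most a fixed multiple of $\epsilon_n^2$. For large $D$, this includes every $\theta$ with $\rho(\theta,\theta^*)\le\zeta_n$, by (9) below. We need only the weaker statement that, for these $\theta$,
$$\bigg|\log\frac{G_l(\omega_\theta^{(k,r)})}{G_l(\omega_0^{(k,r)})}\bigg|\le C\Big(1+\big\|\omega_\theta^{(k,r)}-\omega_0^{(k,r)}\big\|_\infty\Big)\quad\text{on }\Omega.\tag{4}$$
The softmax link satisfies both (4) and the derivative bound everywhere.

4. Condition B.1.3 refers to the sequence $\epsilon_n$ of the theorem. In [2], this condition and the comparison of $\log(1/\epsilon_n^2)$ with $n\epsilon_n^2$ are written with the undefined symbols $\succ$ and $\prec$, which we read as eventual inequalities. A little-$o$ reading makes B.1.3 stronger, and valid for every $D$. Our sequence satisfies $\log(1/\epsilon_n^2)=o(n\epsilon_n^2)$ whenever $n\epsilon_n^2/\log n\to\infty$. Otherwise no sequence of order $O(\varpi_{n1}+\varpi_{n2}+\zeta_n)$ does, since it is $O(\log n/n)$ along a subsequence.

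## B Proofs

Write $t=n\epsilon_n^2$ and take $D\ge1$. **The constants $C$ do not depend on $D$.** We take $D$ large and then $n$ large. By the definitions and A.3,
$$t\ge Dn\zeta_n\ge D(r_1+r_2)\ell,\qquad \ell\ge2\log n,\qquad t=o(n).\tag{5}$$
These relations give the assertions of Theorem 1 about the sequence $\epsilon_n$ itself.

### B.1 Preliminaries

#### B.1.1 Perturbing a network

**Lemma 1.** *Let $a=1+|\sigma(0)|$ and $Q\ge a$. Suppose that $u$ and $v$ are parameter vectors of a depth-$H$ network $\psi$, with $\|u\|_1,\|v\|_1\le Q/a$. Then, for $\|\mathbf x\|_\infty\le1$,*
$$\|\psi(\mathbf x;u)\|_\infty\le Q^H,\qquad\|\psi(\mathbf x;u)-\psi(\mathbf x;v)\|_\infty\le Q^{H-1}\|u-v\|_1 .$$

*Proof.* Let $u_h,v_h$ be the parameters of layer $h$, and let $z_h,z_h'$ be its outputs, with $z_0=z_0'=\mathbf x$. By induction, $\|z_h\|_\infty\le|\sigma(0)|+(Q/a)Q^{h-1}\le Q^h$, and likewise for $z_h'$. Hence
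$$\|z_h-z_h'\|_\infty\le Q\|z_{h-1}-z_{h-1}'\|_\infty+Q^{h-1}\|u_h-v_h\|_1 .$$
Divide by $Q^{h-1}$ and sum over $h$. $\square$

#### B.1.2 The grid

By B.1.1, every subset of $[-E_j-1,E_j+1]$ of length at least one has $\pi_j$-mass at least $e^{-C\ell}$. We use this fact twice.

First, $I_j\ge E_j+\frac12$. Otherwise the set $\{I_j<|u|\le E_j+1\}$ and B.1.3 would give $e^{-C\ell}\le e^{-2t}$, contradicting (5) for large $D$. Define
$$Q_j=\frac{nI_j}{H_j},\qquad w_j=\frac1{nJ_jQ_j^{H_j}} .$$
Then $Q_j\ge n/(2H_j)\to\infty$, so $J_jw_j\le1/n$. Since $w_j>\delta_j$, Condition B.1.2 gives
$$J_j\,\pi_j(|u|>w_j)\le e^{-2\ell}.\tag{6}$$

Second, the set $\{w_j<|u|\le1\}$ has mass at least $e^{-C\ell}$, so (6) forces $J_j\le e^{C\ell}$. Together with $\log I_j=O(\log n)$, this shows that
$$J_j,\quad I_j,\quad 1/w_j,\quad 1/\underline\pi_j\quad\text{are all at most }e^{C\ell}.\tag{7}$$

Cut each coordinate axis into the intervals $\big((2m-1)w_j,(2m+1)w_j\big]$, $m\in\mathbb Z$. Use $j=1$ for $\theta^{(1)}$ and the $\mathbf A^{(r)}$, and $j=2$ for $\theta^{(2)}$ and the $\mathbf B^{(k)}$. The resulting boxes are the *cells*. A network coordinate is *active* if it lies outside the central interval $(-w_j,w_j]$.

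Put $q=\lfloor t/\ell\rfloor\ge r_1+r_2$. Let $\mathcal S$ be the set of $\theta$ such that all regression weights lie in $[-n,n]$ and each $\theta^{(j)}$ has at most $q$ active coordinates, with $\|\theta^{(j)}\|_\infty\le I_j$.

**Lemma 2.** *For large $n$:*

*(a) $\Pi(\mathcal S^c)\le5e^{-2t}$.*

*(b) At most $e^{Ct}$ cells meet $\mathcal S$.*

*(c) Each cell that meets $\mathcal S$ has $\rho$-diameter at most $\zeta_n$.*

*(d) The point $\theta^*$ lies in $\mathcal S$, and its cell $\mathcal C^*$ satisfies $\Pi(\mathcal C^*)\ge e^{-Ct/D}$.*

*Proof.* (a) By (6) and a union bound, $\theta^{(j)}$ has $q+1$ or more active coordinates with probability at most $e^{-2\ell(q+1)}\le e^{-2t}$. By B.1.3, $\|\theta^{(j)}\|_\infty>I_j$ has probability at most $e^{-2t}$. The finitely many Gaussian weights leave $[-n,n]$ with probability at most $Ce^{-n^2/C}\le e^{-2t}$.

(b) The intervals containing the coordinates of $\theta^{(j)}$ are specified by a list of $q$ pairs (position, interval), with repetitions allowed and all unlisted positions central. By (7), each pair has at most $J_j(I_j/w_j+2)\le e^{C\ell}$ possibilities. Each regression weight has at most $n/w_j+2\le e^{C\ell}$ possible intervals. The total is at most $e^{Cq\ell}\le e^{Ct}$.

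(c) We have $(q+1)H_j\le2t=o(n)$. Throughout such a cell, therefore,
$$\|\theta^{(j)}\|_1\le qI_j+3J_jw_j\le(q+1)I_j\le Q_j/a,$$
and the regression weights are at most $n+1$ in absolute value. Two points $\theta,\theta'$ of the cell differ by at most $2w_j$ in each coordinate, so Lemma 1 gives
$$\rho(\theta,\theta')\le\sum_{j=1}^2M^{(j)}\Big\{(n+1)\,Q_j^{H_j-1}\,2J_jw_j+2w_jQ_j^{H_j}\Big\}\le C\sum_{j=1}^2\Big(\frac1{Q_j}+\frac1n\Big)\le\frac{C(H_1+H_2)}n .$$
This is eventually at most $\zeta_n$, because $n\zeta_n\ge(H_1+H_2)\log n$.

(d) We have $\theta^*\in\mathcal S$ by $r_j\le q$, $E_j\le I_j$ and A.4.2. The interval containing a nonzero entry of $\theta^{(j)*}$ lies in $[-E_j-1,E_j+1]$, so it has mass at least $2w_j\underline\pi_j\ge e^{-C\ell}$. By (6), the remaining coordinates of $\theta^{(j)}$ are all central with probability at least $\frac12$. By A.4.2 and B.2, the joint density of the regression weights is bounded below near their true values, so their box has mass at least $e^{-C\ell}$. Multiplying and using (5), we get $\Pi(\mathcal C^*)\ge e^{-C(r_1+r_2)\ell}\ge e^{-Ct/D}$. $\square$

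### B.2 Proof of Theorem 1

Let $\mathcal F=\{\theta:d_n(\theta,\theta_0)>M_0\epsilon_n\}$. Its posterior mass is $N/Z$, where $N=\int_{\mathcal F}\Lambda\,d\Pi$ and $Z=\int\Lambda\,d\Pi$.

**Step 1: the numerator.** Let $\mathcal C$ be a cell meeting $\mathcal S\cap\mathcal F$, and fix $\theta'\in\mathcal C\cap\mathcal F$. By Lemma 2(c) and the derivative bound on $G$, every $\theta\in\mathcal C$ satisfies $f_\theta^{(k)}\le f_{\theta'}^{(k)}+\eta$, where $\eta=C\zeta_n$. Thus, on $\mathcal C$,
$$\Lambda(\theta)\le U_{\mathcal C}:=\prod_{i=1}^n\frac{f_{\theta'}^{(k_i)}(\tilde{\mathbf y}_i\mid\mathbf x_i)+\eta}{f_0^{(k_i)}(\tilde{\mathbf y}_i\mid\mathbf x_i)} .$$
For $b,c\ge0$ we have $(\sqrt b-\sqrt c)^2\le2(\sqrt b-\sqrt{c+\eta})^2+2\eta$, which rearranges to
$$\sqrt{b(c+\eta)}\le\frac{b+c}2+\eta-\frac14\big(\sqrt b-\sqrt c\big)^2 .$$
Take $b=f_0^{(k_i)}$ and $c=f_{\theta'}^{(k_i)}$, sum over the $K^R$ label vectors, and average over $\mathbf x_i$. By independence,
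$$\mathbb E\sqrt{U_{\mathcal C}}\le\prod_{i=1}^n\Big\{1+K^R\eta-\tfrac14d^2\big(f_{\theta'}^{(k_i)},f_0^{(k_i)}\big)\Big\}\le e^{Ct-M_0^2t/4}.$$
Now $N\le\int_{\mathcal S^c}\Lambda\,d\Pi+\sum_{\mathcal C}U_{\mathcal C}$, and $\mathbb E\Lambda(\theta)\le1$ for every $\theta$. The square root is subadditive and concave, so Lemma 2(a) and (b) give
$$\mathbb E\sqrt N\le\sqrt{\Pi(\mathcal S^c)}+e^{Ct-M_0^2t/4}\le3e^{-t}\tag{8}$$
for a sufficiently large constant $M_0$.

**Step 2: the denominator.** Put
$$\Delta(\mathbf x)=\zeta_n+\max_{k,r}\big\|\omega_{\theta^*}^{(k,r)}(\mathbf x)-\omega_0^{(k,r)}(\mathbf x)\big\|_\infty .$$
By A.1, A.4.2 and the definition of $\varpi_{nj}$,
$$(\mathbb E_{\mathbf x}\Delta^2)^{1/2}\le C(\varpi_{n1}+\varpi_{n2}+\zeta_n)=\frac{Ct}{Dn}\to0.\tag{9}$$
Fix $\theta\in\mathcal C^*$ and $\mathbf x,k,r$. By Lemma 2(c) and (d), the logits of $\theta$ at $\mathbf x$ are within $\Delta=\Delta(\mathbf x)$ of the true ones, and (4) applies. The vectors $g=G(\omega_0^{(k,r)}(\mathbf x))$ and $h=G(\omega_\theta^{(k,r)}(\mathbf x))$ satisfy
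$$\sum_{l=1}^K g_l\Big(\Big|\log\frac{g_l}{h_l}\Big|+\log^2\frac{g_l}{h_l}\Big)\le C(\Delta+\Delta^2).\tag{10}$$
If $\Delta>1$, this is immediate from (4). If $\Delta\le1$, then (4) keeps $h_l/g_l$ between two positive constants. The bracket is then at most $C|h_l/g_l-1|$, and the sum is at most $C\|h-g\|_1\le C\Delta$.

Let $\Pi^*$ be the prior conditioned on $\mathcal C^*$, and define the independent variables
$$X_i=\int\log\frac{f_0^{(k_i)}(\tilde{\mathbf y}_i\mid\mathbf x_i)}{f_\theta^{(k_i)}(\tilde{\mathbf y}_i\mid\mathbf x_i)}\,d\Pi^*(\theta).$$
Jensen's inequality gives $\log Z\ge\log\Pi(\mathcal C^*)-\sum_iX_i$. The integrand is a sum of $R$ log ratios, so (9), (10) and the Cauchy–Schwarz inequality bound both $\sum_i\mathbb EX_i$ and $\sum_i\mathbb EX_i^2$ by $Ct/D$. By Lemma 2(d), the same bound holds for $-\log\Pi(\mathcal C^*)$. Take $D$ so large that all three quantities are at most $t/3$. Chebyshev's inequality then yields
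$$\mathbb P_0^n(Z<e^{-t})\le\mathbb P_0^n\Big\{\sum_i(X_i-\mathbb EX_i)>\frac t3\Big\}\le\frac3t .\tag{11}$$

**Step 3: the ratio.** Since $N/Z\le1$, we have $N/Z\le\sqrt{N/Z}$. By (8) and (11),
$$\mathbb E\frac NZ\le\mathbb P_0^n(Z<e^{-t})+e^{t/2}\,\mathbb E\sqrt N\le\frac3t+3e^{-t/2}.$$
This is (1), and (2) follows by Markov's inequality.

Finally, at each $\mathbf x$ the affinity $\sum_{\tilde{\mathbf y}}(f_\theta^{(k)}f_0^{(k)})^{1/2}$ is the product of the $R$ single-annotator affinities, each of which is at most one. Under the assumption on class sizes, it follows that
$$d^2\big(f_\theta^{(k,r)},f_0^{(k,r)}\big)\le d^2\big(f_\theta^{(k)},f_0^{(k)}\big)\le d_n^2(\theta,\theta_0)/\varsigma_1 .$$
Applying (2) with $\sqrt{\varsigma_1}\,M_n$ proves (3). $\square$

**Justification of Remark 2.** For softmax, the vectors in Step 2 satisfy $|\log(g_l/h_l)|\le2\Delta$. Moreover, $\sum_lg_l\log(g_l/h_l)$ is the remainder in the first-order Taylor expansion of $\omega\mapsto\log\sum_le^{\omega_l}$. The second derivative of this function in a direction $v$ is a variance of the entries of $v$, so the remainder is at most $\Delta^2/2$. Hence $\mathbb EX_i$ and $\mathbb EX_i^2$ are at most $C\,\mathbb E_{\mathbf x}\Delta^2\le C(\varpi_{n1}^2+\varpi_{n2}^2+\zeta_n)$. The rest of the proof is unchanged, since the smaller sequence also satisfies (5). $\square$

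### B.3 A local derivative bound is insufficient

This example supports item 2 of Appendix A.4. Take $K=M^{(1)}=M^{(2)}=2$ and $R=p=H_1=H_2=1$, with $x$ uniform on $[0,1]$ and all $k_i=1$. Let $\psi_1=\psi_2\equiv(1,0)^\top$ and let all true regression weights equal one, so that $\omega_0\equiv(2,2)^\top$. Define $G_2=1-G_1$ and
$$G_1(\omega)=\begin{cases}1/2,&|\omega_1|\ge1,\\ 3/4,&0<|\omega_1|<1\text{ and }\sin(1/\omega_1)>0,\\ 1/4,&\text{otherwise.}\end{cases}$$
This link is constant near the truth. Give the regression weights standard normal priors and the network coordinates the prior $(1-n^{-7})\mathcal N(0,\tau^2)+n^{-7}\mathcal N(0,1)$. For sufficiently small $\tau=\tau_n$, every condition except the global derivative bound holds, with $E_j=1$, $I_j=n$ and $S_0=3$.

When all eight network coordinates come from the spike, the first logit is $\omega_1(x)=\tau(Ux+V)$, where $(U,V)$ has a density not depending on $\tau$. Fix distinct $x_1,\dots,x_n$. For each nonzero $m\in\mathbb Z^n$, the sum $\sum_im_i/(Ux_i+V)$ is a nonconstant rational function of $(U,V)$, and so has a density. By the Riemann–Lebesgue lemma, the phases $1/\omega_1(x_i)$ modulo $2\pi$ converge in law to independent uniform variables as $\tau\to0$. The average of $\Lambda$ over this component of the prior therefore tends to one.

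We can thus choose $\tau_n\to0$ so that $\mathbb P_0^n(Z\ge\frac12)\to1$. The set $\mathcal B=\{\theta:\sup_x|\omega_1(x)|\ge1\}$ satisfies $\mathbb E\int_{\mathcal B}\Lambda\,d\Pi=\Pi(\mathcal B)\to0$, so its posterior mass tends to zero in probability. Outside $\mathcal B$, the model probability $G_1$ is always $\frac14$ or $\frac34$, whereas the true one is $\frac12$. There $d_n(\theta,\theta_0)$ equals a positive constant, and (2) fails.
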